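# Fenced hybrid expansion–contraction: global convergence to the $H_\infty$ norm from extreme eigenvalues of rank-one perturbations

Claude

*Autonomous unpublished manuscript*

The hybrid expansion–contraction method of Mitchell & Overton (2016, *IMA J. Numer. Anal.*, **36**, 985–1014) approximates the $H_\infty$ norm using rightmost or outermost eigenvalues of rank-one perturbations of the state matrix. Under simplicity and stationarity assumptions it converges to a stationary value, which can be arbitrarily far below the norm. We add to each iteration a finite set of stability tests on matrices of the same kind. Given a destabilizing initial perturbation and exact extreme eigenvalues, the resulting method converges to the norm itself, with guaranteed upper and lower bounds and without either assumption.

For fixed numbers $p$ of inputs and $m$ of outputs, and an initial estimate within a constant factor, relative accuracy $\delta$ is certified by $O(\delta^{1-m-p}\log^2(2n\kappa/\delta))$ tests. Here $n$ is the state dimension and $1/\kappa$ is a normalized stability margin. For discrete-time systems, when $\delta$ is small and $n\kappa$ may be as large as a fixed power of $1/\delta$, we prove a matching lower bound for deterministic methods based on such eigenvalue and eigenvector computations. If the expansions return stationary points, convergence is superlinear, and it is quadratic when the gain falls off quadratically at its global maximizers.

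*Keywords:* complex stability radius; spectral value sets; global convergence; Landau's theorem; oracle complexity.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times p}$, $C\in\mathbb C^{m\times n}$ and $D\in\mathbb C^{m\times p}$ define either the continuous-time system

$$\dot x(t)=Ax(t)+Bw(t),\qquad z(t)=Cx(t)+Dw(t),\tag{1.1}$$

with $A$ Hurwitz stable, or the discrete-time system

$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k+Dw_k,\tag{1.2}$$

with $A$ Schur stable. The $H_\infty$ norm is the supremum of the norm of the transfer function over the imaginary axis or the unit circle, respectively.

Level-set methods (Boyd & Balakrishnan, 1990; Bruinsma & Steinbuch, 1990; Benner & Mitchell, 2018) solve this nonconvex problem globally, but they must find all eigenvalues of a structured problem of order $2n$ that lie on the axis or circle. Symbolic methods give certified values, again at a cost that limits $n$ (Quadrat *et al.*, 2026). For large sparse systems, Guglielmi *et al.* (2013) and Benner & Voigt (2014) instead work with extreme eigenvalues of rank-one perturbations of $A$, while Aliyev *et al.* (2017) use projection onto subspaces. These methods are local.

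Mitchell & Overton (2016) showed that the method of Guglielmi *et al.* (2013) can break down, and introduced hybrid expansion–contraction (HEC) to prevent this. Their main theorem states that HEC converges to a stationary value, provided that each inner iteration reaches a stationary point and certain singular values and eigenvalues are simple. HEC has since been extended to the real stability radius (Guglielmi *et al.*, 2017) and to general root-max problems (Mitchell & Van Dooren, 2023). The general convergence theorem of the latter paper also guarantees only stationarity.

In this paper we show that the eigenvalue computations used by HEC suffice for a global guarantee. We construct a finite family of rank-one perturbations, called a *fence*, with the following property: either some member destabilizes the system and improves the current estimate by a definite amount, or the estimate is already accurate to a prescribed tolerance. The size of a fence depends on $n$ and on the stability margin only through a squared logarithm. Testing one fence per iteration turns convergence to a stationary value into convergence to the norm (Theorem 4.5), and fast local convergence is retained when the expansions are stationary (Theorem 4.6). In the worst case, for deterministic methods of this type in discrete time, the number of tests is optimal up to a factor depending on $m$ and $p$ (Theorem 6.1). That number grows exponentially with $m+p$, so the quantitative results are mainly of interest for systems with many states and few inputs and outputs.

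Sampling rank-one perturbations is an established way to obtain inner approximations of pseudospectra (Riedel, 1994; Noschese & Reichel, 2017). What we add is a guarantee in the opposite direction. Its proof rests on reading stability as the omission of a value by a holomorphic function. This viewpoint, with the associated use of the hyperbolic metric and of Picard–Landau theory, is familiar from robust and simultaneous stabilization (Khargonekar & Tannenbaum, 1985; Blondel, 1994; Blondel *et al.*, 1994). We are not aware of its previous use for computing the $H_\infty$ norm. Lower bounds for estimating the norm from noisy input–output experiments, a different model from ours, were given by Tu *et al.* (2018).

Section 2 collects basic facts and Section 3 recalls HEC. Section 4 presents the new algorithm and its convergence theory. The property of fences on which that theory depends is proved in Section 5, and the lower bound in Section 6.

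## 2. Rank-one perturbations and the $H_\infty$ norm

We write $\|\cdot\|$ for the 2-norm, $\alpha(\cdot)$ for the spectral abscissa, $\rho(\cdot)$ for the spectral radius and $\mathbb D$ for the open unit disc. The letters $u\in\mathbb C^p$ and $v\in\mathbb C^m$ always denote unit vectors. The *unstable region* $\mathcal R$ is $\{\operatorname{Re}\lambda>0\}$ for (1.1) and $\{|\lambda|>1\}$ for (1.2). An *extreme* eigenvalue is a rightmost one in the first case and an outermost one in the second.

The transfer function and the perturbed system matrix (Hinrichsen & Pritchard, 2005, Chapter 5) are

$$G(\lambda)=C(\lambda I-A)^{-1}B+D,\qquad M(\Delta)=A+B\Delta(I-D\Delta)^{-1}C,$$

where $\Delta\in\mathbb C^{p\times m}$ and $\|\Delta\|\|D\|<1$. Put

$$g(\Delta)=\begin{cases}\alpha(M(\Delta))&\text{(continuous time)},\\ \rho(M(\Delta))-1&\text{(discrete time)}.\end{cases}$$

The function $g$ is continuous, and $g(0)<0$.

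DEFINITION 2.1 The $H_\infty$ *norm* is $\gamma=\sup_{\lambda\in\partial\mathcal R}\|G(\lambda)\|$, and the *stability radius* is $\varepsilon_\star=1/\gamma$.

LEMMA 2.2 If $t\in\mathbb C$, $|t|\|D\|<1$ and $\lambda$ is not an eigenvalue of $A$, then

$$\det(\lambda I-M(tuv^*))=\det(\lambda I-A)\,\frac{1-t\,v^*G(\lambda)u}{1-t\,v^*Du}.\tag{2.1}$$

In particular, $g(tuv^*)\ge0$ implies $|t|\ge\varepsilon_\star$.

*Proof.* We have $M(tuv^*)=A+t(1-tv^*Du)^{-1}Buv^*C$, so (2.1) is the determinant formula for a rank-one update. An eigenvalue $\lambda\in\overline{\mathcal R}$ therefore satisfies $t\,v^*G(\lambda)u=1$, and $\|G(\lambda)\|\le\gamma$ by the maximum principle. □

DEFINITION 2.3 A triple $(\varepsilon_0,u_0,v_0)$ is *valid initial data* if $\varepsilon_0>0$, $\varepsilon_0\|D\|<1$ and $g(\varepsilon_0u_0v_0^*)>0$.

This is the input that HEC requires, and we fix such a triple until the end of Section 5. Then $\|D\|<1/\varepsilon_0\le\gamma$. Since $G(\lambda)\to D$ as $\lambda\to\infty$, the supremum defining $\gamma$ is attained, and the strong maximum principle gives

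$$\|G(\lambda)\|<\gamma\qquad(\lambda\in\mathcal R).\tag{2.2}$$

### 2.1 *Passing to the unit disc*

Choose any

$$r\ge\|A\|+\frac{\varepsilon_0\|B\|\|C\|}{1-\varepsilon_0\|D\|},$$

so that $\|M(\Delta)\|\le r$ whenever $\|\Delta\|\le\varepsilon_0$. Define

$$\kappa=\frac{r}{|\alpha(A)|},\quad \Phi(\zeta)=G\Big(r\,\frac{1-\zeta}{1+\zeta}\Big)\qquad\text{(continuous time)},$$

$$\kappa=\frac1{1-\rho(A)},\quad \Phi(\zeta)=G(1/\zeta)\qquad\text{(discrete time)}.$$

Thus $\kappa\ge1$ is obtained from one extreme eigenvalue of $A$ and crude norm bounds. It involves no eigenvector condition number.

LEMMA 2.4 We have $\|\Phi(0)\|\le1/\varepsilon_0$ and $\max_{|\zeta|=1}\|\Phi(\zeta)\|=\gamma$. Moreover, for all $u$ and $v$,

$$v^*\Phi(\zeta)u=\frac{P(\zeta)}{\prod_{j=1}^n(1-a_j\zeta)},\qquad 1-|a_j|^2\ge\frac1\kappa,\tag{2.3}$$

where $P$ is a polynomial of degree at most $n$.

*Proof.* The maximum is $\gamma$ because the unit circle corresponds to $\partial\mathcal R$, together with $\infty$ in continuous time. Let $\mu_j$ be the eigenvalues of $A$. In discrete time, $\Phi(0)=D$ and $a_j=\mu_j$. In continuous time,

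$$\|\Phi(0)\|\le\|D\|+\frac{\|B\|\|C\|}{r-\|A\|}\le\frac1{\varepsilon_0},$$

and $a_j=(r+\mu_j)/(r-\mu_j)$, so that $1-|a_j|^2=4r|\operatorname{Re}\mu_j|/|r-\mu_j|^2\ge|\alpha(A)|/r$. □

## 3. The algorithm of Mitchell and Overton

HEC maintains a perturbation $\varepsilon_ku_kv_k^*$ with $g(\varepsilon_ku_kv_k^*)\ge0$. A *contraction* keeps the vectors fixed and finds $\varepsilon_{k+1}\in(0,\varepsilon_k]$ at which $g$ vanishes. An *expansion* keeps $\varepsilon_{k+1}$ fixed and updates the vectors by a monotone ascent method for $g$.

As in the original analysis, we work in exact arithmetic, take contractions to be exact, and make the following assumption throughout (Mitchell & Overton, 2016, Assumption 3.3).

ASSUMPTION 3.1 The eigenvalue solver returns an extreme eigenvalue of the matrix it is given.

We will need the next notion only for local rates.

DEFINITION 3.2 A quadruple $(\varepsilon,u,v,\lambda)$ with $0<\varepsilon\le\varepsilon_0$ and $\lambda\in\overline{\mathcal R}$ is *stationary* if $\varepsilon G(\lambda)u=v$, $\varepsilon G(\lambda)^*v=u$, and the number $v^*G'(\lambda)u$ (continuous time) or $\lambda v^*G'(\lambda)u$ (discrete time) is real.

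Assumption 3.2 of Mitchell & Overton (2016) requires every expansion to end at a stationary quadruple with further properties. Among them, $1/\varepsilon$ must be the largest singular value of $G(\lambda)$, and both this singular value and the eigenvalue $\lambda$ must be simple. Their Theorem 4.3 shows that if simplicity persists at a cluster point of the eigenvalues, then that point is stationary for $\|G\|$ on $\partial\mathcal R$. Their Theorem 4.4 gives quadratic convergence if, among other conditions, the cluster point is unique and the iterates eventually lie on a single $C^2$ path of locally extreme points of the spectral value sets.

These hypotheses do not control the error in the limit.

EXAMPLE 3.3 For $\gamma>1$, take (1.1) with $A=\operatorname{diag}(-1,-1+2\gamma\mathrm i)$, $B=I$, $C=\operatorname{diag}(1,\gamma)$ and $D=0$. The $H_\infty$ norm is $\gamma$. Starting from $\varepsilon_0=2$ and $u_0=v_0=e_1$, the contraction gives $\varepsilon_1=1$ and the eigenvalue $0$. This is a locally rightmost point of $\{\lambda:\|G(\lambda)\|\ge1\}$ at which both simplicity conditions hold. The iteration stays there and reports the value 1.

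## 4. Fenced hybrid expansion–contraction: a globally convergent algorithm

One destabilizing perturbation proves an upper bound on $\varepsilon_\star$, whereas one stable perturbation of norm $\varepsilon$ does not prove that $\varepsilon<\varepsilon_\star$. For this reason Mitchell & Overton (2016, Key Observation 4.1) dispense with lower bounds. We recover them by combining several stable perturbations.

KEY OBSERVATION 4.1 By (2.1), if $t\neq0$ and $g(tuv^*)\le0$, then $v^*Gu$ omits the value $1/t$ on the whole of $\mathcal R$. A holomorphic function that omits many closely spaced values in an annulus can cross that annulus only slowly with respect to the hyperbolic metric.

We first discretize the directions. For $0<\delta\le1$, put $\tau=(1-e^{-\delta/4})^{1/2}$, so that $\delta/5\le\tau^2\le\delta/4$. The quantity $(1-|x^*y|^2)^{1/2}=\|xx^*-yy^*\|$ is a metric on unit vectors modulo phase. Let $U_\delta\subset\mathbb C^p$ and $V_\delta\subset\mathbb C^m$ be maximal sets of unit vectors whose mutual distances exceed $\tau$. They do not depend on the system, and each has a single element when $m=p=1$.

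LEMMA 4.2 The set $U_\delta$ has the following properties, as does $V_\delta$ with $m$ in place of $p$.

(1) $\delta^{1-p}\le|U_\delta|\le(20/\delta)^{p-1}$.

(2) For any unit vector $x$, at most $17^{2p-2}$ elements $u\in U_\delta$ satisfy $|u^*x|\ge e^{-6\delta}$.

Furthermore, for every $X\in\mathbb C^{m\times p}$,

$$\max_{u\in U_\delta,\ v\in V_\delta}|v^*Xu|\ge e^{-\delta/4}\|X\|.\tag{4.1}$$

*Proof.* A ball of radius $s$ has unitarily invariant probability $\min(1,s)^{2p-2}$. The closed balls of radius $\tau$ about the elements of $U_\delta$ cover the space, and those of radius $\tau/2$ are disjoint. This gives (1). The elements in (2) lie within $\sqrt{12\delta}\le8\tau$ of $x$, so their disjoint balls lie in a ball of radius $17\tau/2$.

By the covering property, every unit vector $x$ has $|u^*x|\ge e^{-\delta/8}$ for some $u\in U_\delta$. Taking for $x$ a leading right singular vector of $X\ne0$ gives $\|Xu\|\ge e^{-\delta/8}\|X\|$. Applying the covering property of $V_\delta$ to $Xu/\|Xu\|$ then gives (4.1). □

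DEFINITION 4.3 For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1$, let

$$L=\Big\lceil6\log\Big(1+\frac{32n\kappa}{\delta}\Big)\Big\rceil,\qquad N=\Big\lceil\frac{12L}{\delta}\Big\rceil,\qquad t_{ab}=\varepsilon e^{-\delta/4}\,4^{(1-2a)/N}e^{\mathrm i\pi b/N}.$$

The *fence* is

$$\mathcal F(\varepsilon,\delta)=\{t_{ab}uv^*:\ 1\le a\le L,\ 1\le b\le2N,\ u\in U_\delta,\ v\in V_\delta\}.$$

It *holds* if $g(\Delta)\le0$ for each of its members, and is *breached* otherwise. A *test* is the evaluation of $g$ at one member.

A test costs one extreme eigenvalue and needs no eigenvectors. By Lemma 4.2,

$$|\mathcal F(\varepsilon,\delta)|=2LN|U_\delta||V_\delta|\le26\cdot20^{m+p-2}\,\delta^{1-m-p}L^2.\tag{4.2}$$

The following result is proved in Section 5.

THEOREM 4.4 If $\varepsilon_\star\le e^{-\delta}\varepsilon$, then more than $L/2$ members of $\mathcal F(\varepsilon,\delta)$ satisfy $g(\Delta)>0$. In particular, if the fence holds, then $\varepsilon_\star>e^{-\delta}\varepsilon$.

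We can now state the algorithm.

ALGORITHM FHEC (fenced hybrid expansion–contraction)

Input: valid initial data $(\varepsilon_0,u_0,v_0)$. Set $\delta_0=1$ and $\ell_0=0$.

For $k=0,1,2,\dots$:

(1) *Contraction:* find any $\hat\varepsilon_k\in(0,\varepsilon_k]$ with $g(\hat\varepsilon_ku_kv_k^*)=0$.

(2) *Fence:* test the members of $\mathcal F(\hat\varepsilon_k,\delta_k)$ in any order.

- If a member with $g>0$ is found, call it $\Delta_k$, stop testing, and set $\ell_{k+1}=\ell_k$ and $\delta_{k+1}=\delta_k$.
- If the fence holds, set $\Delta_k=\hat\varepsilon_ku_kv_k^*$, $\ell_{k+1}=\max(\ell_k,e^{-\delta_k}\hat\varepsilon_k)$ and $\delta_{k+1}=\delta_k/2$.

(3) *Expansion:* set $\varepsilon_{k+1}=\|\Delta_k\|$ and find any $u_{k+1},v_{k+1}$ with $g(\varepsilon_{k+1}u_{k+1}v_{k+1}^*)\ge g(\Delta_k)$. Let $\lambda_{k+1}$ be an extreme eigenvalue of $M(\varepsilon_{k+1}u_{k+1}v_{k+1}^*)$.

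The expansion may consist of any number of monotone ascent steps, including none. If step (2) is replaced by $\Delta_k=\hat\varepsilon_ku_kv_k^*$, the algorithm is HEC.

### 4.1 *Global convergence*

Our main theorem needs neither simplicity nor stationary expansions.

THEOREM 4.5 Given valid initial data and Assumption 3.1, every run of Algorithm FHEC, in continuous or discrete time, has the following properties.

(1) The sequence $\ell_k$ is nondecreasing, $\varepsilon_k$ is nonincreasing, and $\ell_k<\varepsilon_\star\le\varepsilon_k$. For each integer $j\ge0$,

$$\log(\varepsilon_k/\ell_k)\le2^{-j}\qquad\text{whenever}\quad k\ge4\log(\varepsilon_0/\varepsilon_\star)+8j+1.$$

In particular, $1/\varepsilon_k$ and $1/\ell_k$ converge to the $H_\infty$ norm.

(2) The sequence $\lambda_k$ is bounded. Each of its cluster points lies on $\partial\mathcal R$ and is a global maximizer of $\|G\|$ there.

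(3) For $0<\delta\le1$, the number of tests made before $\log(\varepsilon_k/\ell_k)\le\delta$ first holds is at most

$$c_{m,p}\Big(\delta^{1-m-p}+\log\frac{\varepsilon_0}{\varepsilon_\star}\Big)\log^2\frac{2n\kappa}{\delta},$$

where $c_{m,p}$ depends only on $m$ and $p$.

These statements remain true if any of the contractions are replaced by $\hat\varepsilon_k=\varepsilon_k$.

*Proof.* By induction, $g(\varepsilon_ku_kv_k^*)\ge0$ for all $k$. Hence each contraction is possible, and $\varepsilon_k\ge\varepsilon_\star$ by Lemma 2.2. Theorem 4.4 gives $\ell_k<\varepsilon_\star$. Monotonicity is clear from the algorithm.

Call the iterations with $\delta_k=2^{-j}$ *stage* $j$. A breach in this stage decreases $\log\varepsilon_k$ by at least $2^{-j}/4$. The stage ends when a fence holds, and from then on $\log(\varepsilon_k/\ell_k)\le2^{-j}$. Stage 0 therefore has at most $4\log(\varepsilon_0/\varepsilon_\star)+1$ iterations. Stage $j\ge1$ starts with $\log(\varepsilon_k/\varepsilon_\star)<2\cdot2^{-j}$, so it has at most seven breaches and at most eight iterations. This proves (1).

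To obtain (3), sum (4.2) over the iterations in stages $0,\dots,\lceil\log_2(1/\delta)\rceil$. In these stages $L=O(\log(2n\kappa/\delta))$, and the factors $2^{j(m+p-1)}$ form a geometric series.

Finally, $\lambda_k\in\overline{\mathcal R}$ and $|\lambda_k|\le r$. By (2.1), $\gamma\ge\|G(\lambda_k)\|\ge1/\varepsilon_k\to\gamma$. Any cluster point $\tilde\lambda$ thus has $\|G(\tilde\lambda)\|=\gamma$, and it lies on $\partial\mathcal R$ by (2.2). The only properties of the contraction that we have used are $\hat\varepsilon_k\le\varepsilon_k$ and $g(\hat\varepsilon_ku_kv_k^*)\ge0$. □

### 4.2 *Local convergence rate*

With stationary expansions, fences are needed only to reach the highest peak, after which HEC supplies the remaining digits. The next theorem assumes neither a unique cluster point nor a smooth path of iterates, and it allows multiple singular values.

THEOREM 4.6 In the setting of Theorem 4.5, suppose that all contractions are performed and that $(\varepsilon_k,u_k,v_k,\lambda_k)$ is stationary for every $k\ge1$.

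(1) There are $c>0$ and $\beta\in(1,2]$, depending only on the system and $\varepsilon_0$, such that

$$\varepsilon_{k+1}-\varepsilon_\star\le c\,(\varepsilon_k-\varepsilon_\star)^\beta\qquad(k\ge1).$$

(2) Let $H(s)=G(s)$ in continuous time and $H(s)=G(e^s)$ in discrete time. One may take $\beta=2$ if, for every real $\omega_\star$ with $\|H(\mathrm i\omega_\star)\|=\gamma$, there is $c_\star>0$ such that

$$\|H(\mathrm i\omega)\|\le\gamma-c_\star(\omega-\omega_\star)^2\qquad\text{for }\omega\text{ near }\omega_\star.\tag{4.3}$$

(3) There is $\Gamma>0$, depending only on the system, such that the fence step may be permanently dropped once $\varepsilon_k<e^\Gamma\varepsilon_\star$. The sequence $\varepsilon_k$ still converges to $\varepsilon_\star$, at the rate given in (1) and (2).

*Proof.* Let $q=(\omega,u,v)$ range over the product of $\mathbb R$ (or $\mathbb R/2\pi\mathbb Z$ in discrete time) and the two unit spheres. For $x\ge0$, define the real-analytic function

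$$F_x(q)=\operatorname{Re}\,v^*H(x+\mathrm i\omega)u,$$

and let $\mathcal M=\{q:F_0(q)=\gamma\}$. Since $\|D\|<1/\varepsilon_0$, the set of $(x,q)$ with $F_x(q)\ge1/\varepsilon_0$ is compact. By (2.2), the maximum value $\gamma$ is attained exactly on $\{0\}\times\mathcal M$.

Given a stationary quadruple, write $\lambda=s$ or $\lambda=e^s$, respectively, with $s=x+\mathrm i\omega$. Definition 3.2 gives

$$F_x(q)=1/\varepsilon,\qquad\nabla F_x(q)=0,\tag{4.4}$$

where $\nabla$ is the Riemannian gradient in $q$.

We use the gradient inequality of Łojasiewicz (1963): near any zero of a real-analytic function $h$, one has $|h|^\theta\le c\|\nabla h\|$ for some $c$ and some $\theta\in[1/2,1)$. Applying it to $h=\gamma-F_0$ and using compactness of $\mathcal M$, we obtain $c_1$ and $\beta\in(1,2]$ with

$$\gamma-F_0(q)\le c_1\|\nabla F_0(q)\|^\beta\qquad\text{for }q\text{ near }\mathcal M.\tag{4.5}$$

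*Part* (1). Omit the index $k$, and put $\eta=\gamma-1/\varepsilon$ and $w=1/\hat\varepsilon\in[1/\varepsilon,\gamma]$. Since $\varepsilon_{k+1}\le\hat\varepsilon_k$, it suffices to prove that $\gamma-w=O(\eta^\beta)$ uniformly. As $\gamma-w\le\eta$, we need only consider small $\eta$. Then $(x,q)$ is close to $\{0\}\times\mathcal M$.

For fixed $u$ and $v$, the function $F$ is harmonic in $(x,\omega)$, and it is less than $\gamma$ for $x>0$. Hopf's boundary lemma gives $\partial_xF<0$ on $\{0\}\times\mathcal M$. Hence $\partial_xF\le-c_2<0$ on a neighbourhood of this compact set. It follows that $\gamma\ge F_0(q)\ge1/\varepsilon+c_2x$, so $x=O(\eta)$. By (4.4), $\|\nabla F_0(q)\|=O(\eta)$, and (4.5) yields

$$\gamma-F_0(q)=O(\eta^\beta).\tag{4.6}$$

Let $\phi=v^*Hu$ and $b=-\phi'(s)$. Stationarity makes $b$ real, so $b=-\partial_xF\ge c_2$, and

$$F_0(q)=1/\varepsilon+bx+O(\eta^2).\tag{4.7}$$

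The functions $\phi$ are holomorphic and uniformly bounded on discs of a fixed radius about $s$. The inverse function theorem therefore gives a point

$$s_w=s-(w-1/\varepsilon)/b+O(\eta^2)\qquad\text{with}\quad\phi(s_w)=w.$$

Since $g(\hat\varepsilon uv^*)=0$, (2.1) forces $\operatorname{Re}s_w\le0$. Thus $w\ge1/\varepsilon+bx-O(\eta^2)$. Combining this with (4.6) and (4.7) gives $\gamma-w=O(\eta^\beta)$.

*Part* (2). We show that (4.5) holds with $\beta=2$. By (4.3) there are only finitely many maximizers $\omega_\star$ (modulo $2\pi$ in discrete time). Let $q=(\omega,u,v)$ be near $\mathcal M$, and let $\omega_\star$ be the maximizer nearest to $\omega$. Then (4.3) gives $|\omega-\omega_\star|=O(\sqrt{h(q)})$.

A nonnegative smooth function satisfies $\|\nabla h\|^2=O(h)$ on compact sets, so $\sqrt h$ is locally Lipschitz (Glaeser, 1963). Therefore $h(\omega_\star,u,v)=O(h(q))$. Now $F_0(\omega_\star,u,v)$ is the Rayleigh quotient at $(u,v)/\sqrt2$ of

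$$\begin{pmatrix}0&H(\mathrm i\omega_\star)^*\\H(\mathrm i\omega_\star)&0\end{pmatrix}.$$

The unit eigenvectors for its largest eigenvalue $\gamma$ are exactly the vectors $(u',v')/\sqrt2$ with $(\omega_\star,u',v')\in\mathcal M$. The gap to the next distinct eigenvalue shows that the squared distance from $(u,v)$ to the set of these pairs is $O(h(\omega_\star,u,v))$. Altogether,

$$h(q)\ge c_3\,\ell^2,\qquad \ell=\operatorname{dist}(q,\mathcal M),$$

for some $c_3>0$.

The passage from this growth condition to the gradient inequality is known (see Rebjock & Boumal, 2023), and is short. Let $y(t)$ be the value of $h$ along a shortest unit-speed geodesic from $\mathcal M$ to $q$. Since $y(0)=y'(0)=0$, we have $\ell y'(\ell)=2y(\ell)+O(\ell^3)\ge y(\ell)$ for small $\ell$. Hence $h\le\ell\|\nabla h\|\le\sqrt{h/c_3}\,\|\nabla h\|$, as required.

*Part* (3). By (4.5) and compactness, there is $\Gamma>0$ such that $F_0$ has no critical value in $(e^{-\Gamma}\gamma,\gamma)$. After the fence step is dropped, $\varepsilon_k$ decreases to some $\tilde\varepsilon\in[\varepsilon_\star,e^\Gamma\varepsilon_\star)$.

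We now argue as in Mitchell & Overton (2016, Theorem 4.3). Since $g(\varepsilon_{k+1}u_kv_k^*)=0$ and $\varepsilon_k-\varepsilon_{k+1}\to0$, uniform continuity gives $g(\varepsilon_ku_kv_k^*)\to0$, that is, $x_k\to0$. Passing to a convergent subsequence in (4.4) shows that $1/\tilde\varepsilon$ is a critical value of $F_0$. Hence $\tilde\varepsilon=\varepsilon_\star$. The proofs of (1) and (2) did not use the fence step, so they still apply. □

REMARK 4.7 Under the hypotheses of Theorem 4.6, a number of tests independent of $\delta$, followed by $O(\log\log(1/\delta))$ HEC iterations, gives accuracy $\delta$ on any fixed system. The gap $\Gamma$ is not known in advance, however. A *certificate* of accuracy $\delta$ is what costs the amount in Theorem 4.5(3).

### 4.3 *Cheaper tests*

One logarithm can be saved by sampling. If $\varepsilon_\star\le e^{-\delta}\varepsilon$, Theorem 4.4 shows that a uniformly random member of the fence destabilizes with probability greater than $1/(4N|U_\delta||V_\delta|)$. For $0<\vartheta\le1/2$ and fixed $m,p$, a breach is therefore found with probability at least $1-\vartheta$ by

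$$\big\lceil4N|U_\delta||V_\delta|\log(1/\vartheta)\big\rceil=O\big(\delta^{1-m-p}\log(2n\kappa/\delta)\log(1/\vartheta)\big)$$

independent samples.

When $m+p$ is large, one can replace $U_\delta$ and $V_\delta$ by the coordinate bases. Then (4.1) holds with the factor $(mp)^{-1/2}$. The proof in Section 5 shows that if this fence of $2LNmp$ members holds, then $\varepsilon_\star>e^{-\delta}\varepsilon/\sqrt{mp}$.

## 5. Omitted values of the transfer function

Theorem 4.4 follows from two estimates. The first, of Bernstein–Walsh type (see Walsh, 1969), shows that the norm is almost attained at a moderate hyperbolic distance from the centre of the disc.

LEMMA 5.1 If $\phi$ has the form (2.3) and $s>0$, then

$$\max_{|\zeta|=1}|\phi(\zeta)|\le e^{4n\kappa s}\max_{|\zeta|=e^{-s}}|\phi(\zeta)|.$$

*Proof.* Let $t=e^{-s}$ and $b_j(\zeta)=t(1-a_j\zeta)/(\zeta-t^2\bar a_j)$. Then $|b_j|=1$ on $|\zeta|=t$, and $\phi\prod_jb_j$ is holomorphic for $|\zeta|\ge t$, including at $\infty$. Its modulus there is at most $\max_{|\zeta|=t}|\phi|$.

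On $|\zeta|=1$ we have $|1-a_j\zeta|=|\zeta-\bar a_j|\ge1-|a_j|$. Therefore

$$\log\frac1{|b_j(\zeta)|}\le s+\frac{(1-t^2)|a_j|}{1-|a_j|}\le s\,\frac{1+|a_j|}{1-|a_j|}\le4\kappa s.$$

Summing over $j$ proves the claim. □

The second estimate uses the sharp form of Landau's theorem (Hempel, 1979; Jenkins, 1981). If $h$ is holomorphic on $\mathbb D$ and omits 0 and 1, then

$$(1-|\zeta|^2)|h'(\zeta)|\le2|h(\zeta)|\big(\big|\log|h(\zeta)|\big|+K_0\big),\qquad K_0=4.3768\ldots.\tag{5.1}$$

The usual statement is the case $\zeta=0$. The general case follows by composing with an automorphism of $\mathbb D$.

LEMMA 5.2 Let $f$ be holomorphic on $\mathbb D$, with $|f(0)|\le1$ and $|f(\zeta_1)|\ge16^L$ for some $\zeta_1\in\mathbb D$. The number of $a\in\{1,\dots,L\}$ for which $f$ omits both of the values $\pm4^{2a-1}$ is less than

$$3\log\frac{1+|\zeta_1|}{1-|\zeta_1|}.$$

*Proof.* Fix such an $a$, and put $W=4^{1-2a}f$. Both functions $(1\pm W)/2$ omit 0 and 1. At any given point, one of them has modulus at most $y/2$, where $y=(1+|W|^2)^{1/2}$. The right-hand side of (5.1) increases with $|h|$, so

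$$\frac2{1-|\zeta|^2}\ge\frac{|W'(\zeta)|}{y\,(|\log(y/2)|+K_0)}.$$

Where $1/4<|W|<4$, we have $1<y<\sqrt{17}$, and hence $|\log(y/2)|+K_0<5.11$.

The segment from 0 to $\zeta_1$ contains an open interval on which $16^{a-1}<|f|<16^a$ and along which $|W|$ passes from $1/4$ to 4. The integral of $2|d\zeta|/(1-|\zeta|^2)$ over this interval is at least

$$\frac1{5.11}\int_{1/4}^4\frac{dx}{\sqrt{1+x^2}}>\frac{1.84}{5.11}>\frac13.$$

The intervals for different $a$ are disjoint, and the integral over the whole segment is $\log((1+|\zeta_1|)/(1-|\zeta_1|))$. □

*Proof of Theorem* 4.4. Put $\varepsilon'=e^{-\delta/4}\varepsilon$. The hypothesis says that $\varepsilon'\gamma\ge e^{3\delta/4}$. By Lemma 2.4 and (4.1), there are $u\in U_\delta$ and $v\in V_\delta$ such that $\phi=v^*\Phi u$ satisfies

$$\varepsilon'|\phi(0)|\le1,\qquad\varepsilon'\max_{|\zeta|=1}|\phi(\zeta)|\ge e^{\delta/2}.$$

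Lemma 5.1 with $s=\delta/(16n\kappa)$ gives a point $\zeta_1$ with $|\zeta_1|=e^{-s}$ and $\varepsilon'|\phi(\zeta_1)|\ge e^{\delta/4}$. The function $f=(\varepsilon'\phi)^N$ then satisfies $|f(0)|\le1$ and $|f(\zeta_1)|\ge e^{3L}>16^L$. Moreover,

$$3\log\frac{1+e^{-s}}{1-e^{-s}}\le3\log\Big(1+\frac2s\Big)\le\frac L2.$$

By Lemma 5.2, for more than $L/2$ indices $a$ there is a point $\zeta\in\mathbb D$ with $f(\zeta)=\pm4^{2a-1}$. Equivalently, $t_{ab}\phi(\zeta)=1$ for some $b\in\{1,\dots,2N\}$. This point is not 0, so it corresponds to a finite $\lambda\in\mathcal R$. By (2.1), $\lambda$ is an eigenvalue of $M(t_{ab}uv^*)$, and thus $g(t_{ab}uv^*)>0$. □

## 6. A matching lower bound

A fence is nonadaptive and uses only the sign of $g$. We now show that, in discrete time, adaptivity and complete knowledge of the extreme eigenvalues and their eigenvectors improve the worst-case deterministic cost by at most a constant factor.

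Consider systems (1.2) with $D=0$. An *eigentriple method* is a deterministic algorithm that is given $n$, $B$ and $C$, and accesses $A$ only through adaptively chosen queries $(\varepsilon,u,v)$ with $\varepsilon\ge0$. The answer to a query consists of all outermost eigenvalues of $M(\varepsilon uv^*)$, with their right and left eigenspaces. We also give the method a triple $(2,u_0,v_0)$, with prescribed unit vectors, and count it as the first query.

THEOREM 6.1 Fix $m$ and $p$, and let $d=m+p-1$ and $c=2^{-9}17^{2-2d}$. There is $\delta_*>0$ with the following property. Let $0<\delta\le\delta_*$, and let $T\ge\delta^{-2d}$ be an integer. For every eigentriple method that makes at most $c\,\delta^{-d}\log^2T$ queries, there are two Schur stable systems with the same $n$, $B$, $C$ and $\kappa$ such that:

(1) $n\kappa\le T^{110}$, and $(2,u_0,v_0)$ is valid initial data for both;

(2) the method receives identical answers from both;

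(3) the first has $H_\infty$ norm 1, and the second has $H_\infty$ norm in $(e^\delta,2]$.

Such a method cannot always enclose $\varepsilon_\star$ in an interval whose endpoints have ratio at most $e^\delta$. On the class of systems with $n\kappa\le T^{110}$ and $\varepsilon_0/\varepsilon_\star\le4$, Algorithm FHEC with its contractions and expansions skipped does so with $O(\delta^{-d}\log^2T)$ queries. The worst-case complexity on this class is therefore $\Theta(\delta^{-d}\log^2T)$. We have not tried to reduce the exponent 110.

The proof is a resisting-oracle argument in the manner of Nemirovsky & Yudin (1983), combined with the classical length–area method (see Ahlfors, 1973). We run the method on a system of norm 1, and then attach a narrow peak whose values pass between those excluded by the queries.

*Proof.* We take $\delta_*$ small enough, and hence $T$ large enough, for all estimates below. The number $K$ of queries and the number $J=|U_\delta||V_\delta|$ satisfy

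$$K\le T,\qquad\delta^{1-d}\le J\le T,\qquad\delta\ge T^{-1/2}.$$

Both transfer functions will be polynomials in $\zeta=1/\lambda$.

*Step 1: the first system.* Enumerate the matrices $vu^*$, with $u\in U_\delta$ and $v\in V_\delta$, as $E_1,\dots,E_J$. Let $\xi_1,\dots,\xi_J$ be the $J$th roots of unity. Put $S=JT^3$ and

$$Y(\zeta)=\sum_{l=1}^J\Big(\frac1J\sum_{\nu=0}^{J-1}(\zeta/\xi_l)^\nu\Big)^2E_l,\qquad\Phi_0(\zeta)=\zeta^SY(\zeta).$$

On the unit circle, the moduli of the scalar weights sum to 1 by Parseval's identity. Also $Y(\xi_l)=E_l$. Thus $\Phi_0$ has norm 1, $\deg Y<2J$, and $\deg\Phi_0\le2S\le2T^4$.

Let $n_0=T^{55}$, let $Z$ be the lower shift matrix of order $n_0$, and let $\rho_0=1/(1+T^{-54})$. Define

$$A(W)=\begin{pmatrix}Z\otimes I_p&0&0\\W&Z^{\mathsf T}\otimes I_m&0\\0&0&\rho_0\end{pmatrix},\quad B=\begin{pmatrix}e_1\otimes I_p\\0\\0\end{pmatrix},\quad C=\begin{pmatrix}0&e_1^{\mathsf T}\otimes I_m&0\end{pmatrix}.$$

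For every $W$ we have $\rho(A(W))=\rho_0$ and

$$n\kappa=((m+p)n_0+1)(T^{54}+1)\le T^{110}.$$

With $z(\zeta)=(\zeta,\dots,\zeta^{n_0})^{\mathsf T}$, the transfer function is $(z(\zeta)^{\mathsf T}\otimes I_m)W(z(\zeta)\otimes I_p)$. Fix $W_0$ for which this equals $\Phi_0$.

Run the method on $A(W_0)$, and denote its queries by $(\varepsilon_j,u_j,v_j)$, $j=1,\dots,K$. By (2.1), the nonzero eigenvalues of the $j$th perturbed matrix are $\rho_0$ and the reciprocals of the zeros of

$$P_j=1-\varepsilon_jv_j^*\Phi_0u_j,$$

counted with multiplicity. Put $c_{jl}=v_j^*E_lu_j$. By (4.1),

$$\max_l|c_{jl}|\ge e^{-\delta/4}.\tag{6.1}$$

Call query $j$ *large* if $\varepsilon_j\ge e^{2\delta}$, and *small* otherwise.

*Step 2: large queries destabilize by a definite margin.* Let $j$ be large, and put $y=\varepsilon_jv_j^*Yu_j$. By (6.1), $\max_{|\zeta|=1}|y|\ge e^\delta$. Write $P_j=\prod_\mu(1-\lambda_\mu\zeta)$, with at most $2S$ factors, and let $\Lambda=\max(1,\max_\mu|\lambda_\mu|)$. Expanding $-\log P_j$ at 0 in two ways gives

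$$\sum_{\nu\ge1}\frac{\zeta^{\nu S}y(\zeta)^\nu}{\nu}=\sum_{k\ge1}\frac{\zeta^k}{k}\sum_\mu\lambda_\mu^k.$$

For $\nu\le T$ we have $\deg y^\nu<2JT\le S$. Hence only the term $\nu=T$ contributes to the powers $\zeta^k$ with $TS\le k<TS+2JT$. Each coefficient of $y^T$ consequently has modulus at most $T\cdot2S\Lambda^{2TS}/(TS)=2\Lambda^{2TS}$, and so

$$e^{\delta T}\le4JT\Lambda^{2TS}.$$

Since $4JT\le4T^2\le e^{\delta T/2}$, it follows that $\Lambda\ge e^{\delta/(4S)}$. Thus

$$\text{for each large }j,\quad P_j\text{ has a zero of modulus at most }1-T^{-5}.\tag{6.2}$$

*Step 3: a passage between the small queries.* Define

$$X_l=\{1/(\varepsilon_jc_{jl}):\ j\text{ small},\ \varepsilon_j|c_{jl}|\ge e^{-4\delta}\}.$$

A query contributes to $X_l$ only if $|c_{jl}|\ge e^{-6\delta}$. By Lemma 4.2(2), this happens for at most $17^{2d-2}$ indices $l$. We can therefore fix $l$ such that

$$|X_l|\le17^{2d-2}K/J\le2^{-9}\delta^{-1}\log^2T.$$

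Put $\varrho(w)=\min(\delta,\operatorname{dist}(w,X_l))$ and

$$I(\theta)=\int_1^{1+2\delta}\frac{dt}{\varrho(te^{\mathrm i\theta})}.$$

Let $s=32\delta/\log T\le\delta$. We split the annulus according to whether $\varrho\ge s$, and use that the area integral of $1/|w|$ over $|w|<s$ is $2\pi s$. This gives

$$\frac1{2\pi}\int_0^{2\pi}I(\theta)\,d\theta\le\frac{2\delta}s+s|X_l|\le\frac18\log T.$$

Hence $I(\theta)\le\frac14\log T$ on at least half of $[0,2\pi)$.

Let $Q=\zeta\prod_jP_j$, which has degree at most $3T^5$. The set of $\theta\in[0,2\pi)$ for which $\xi_le^{\mathrm i\theta/S}$ is within $T^{-10}$ of a zero of $Q$ has measure at most $3T^5\cdot\pi ST^{-10}\le3\pi/T$. Fix $\theta$ outside this set with $I(\theta)\le\frac14\log T$, and put $\zeta_0=\xi_le^{\mathrm i\theta/S}$.

By factoring into linear terms, we see that every polynomial divisor $R$ of $Q^2$ satisfies

$$\Big|\frac{R(\zeta)}{R(\zeta_0)}-1\Big|\le\exp(6T^{15}|\zeta-\zeta_0|)-1.\tag{6.3}$$

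Also $\zeta_0^S=e^{\mathrm i\theta}$, and Bernstein's inequality gives $\|Y'\|\le2J$ on the unit circle. Therefore

$$\|\Phi_0(\zeta_0)-e^{\mathrm i\theta}E_l\|\le4\pi T^{-3}.\tag{6.4}$$

Let $\Sigma$ be the segment from $e^{\mathrm i\theta}$ to $(1+2\delta)e^{\mathrm i\theta}$. Let $\Omega$ be the union of the open discs with centres $w\in\Sigma$ and radii $\varrho(w)/2$. Since $\varrho$ is 1-Lipschitz, $I(\theta)\ge\log(1+\delta/\varrho(w))$ for each $w\in\Sigma$. Thus $\varrho\ge\delta T^{-1/4}\ge1/T$ on $\Sigma$. We claim that

$$|1-\varepsilon_jc_{jl}w|\ge\frac1{4T}\qquad(w\in\Omega,\ j\text{ small}).\tag{6.5}$$

If $j$ contributes to $X_l$, the left-hand side is at least $e^{-4\delta}/(2T)$. Otherwise it is at least $1-e^{-4\delta}(1+5\delta/2)\ge\delta$. This proves (6.5).

*Step 4: the second system.* By comparison with the discs defining $\Omega$, the hyperbolic metric of $\Omega$ (of curvature $-1$) has density at most $4/\varrho(w)$ at $w\in\Sigma$. The hyperbolic length of $\Sigma$ is therefore at most $\log T$. Lifting $\Sigma$ to the universal cover, we obtain a holomorphic map $\chi:\mathbb D\to\Omega$ and a number $t_0$ with

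$$\chi(0)=e^{\mathrm i\theta},\qquad\chi(t_0)=(1+2\delta)e^{\mathrm i\theta},\qquad0<t_0\le1-1/T.$$

Let $\psi(x)$ be the Taylor polynomial of degree $T^2$ of $\chi(t_0x)-e^{\mathrm i\theta}$. Since $|\chi-e^{\mathrm i\theta}|\le1$, the Taylor coefficients of $\chi-e^{\mathrm i\theta}$ have modulus at most 1. For $|x|\le1+1/(2T)$ we have $|t_0x|\le1-1/(2T)$, and hence

$$|e^{\mathrm i\theta}+\psi(x)-\chi(t_0x)|\le2Te^{-T/2}\le T^{-3},\qquad|\psi(x)|\le2T|x|.\tag{6.6}$$

Next, let

$$\varpi(\zeta)=\Big(\frac{1+\zeta/\zeta_0}2\Big)^{T^{52}},\qquad\mathbb D'=\{\zeta:|\zeta|\le1/\rho_0\}.$$

On $\mathbb D'$ we have $|\varpi|\le\exp(T^{-2}/2)\le1+1/(2T)$. Call $\zeta\in\mathbb D'$ *near* if $|\zeta-\zeta_0|<T^{-18}$, and *far* otherwise. At far points, the parallelogram law gives $|1+\zeta/\zeta_0|^2/4\le1-T^{-36}/8$, so that

$$|\varpi(\zeta)|\le\exp(-T^{16}/16).\tag{6.7}$$

Define

$$b(\zeta)=\frac{Q(\zeta)^2}{Q(\zeta_0)^2}\,\psi(\varpi(\zeta)),\qquad\Phi_1=\Phi_0+bE_l,\qquad\tilde P_j=1-\varepsilon_jv_j^*\Phi_1u_j.$$

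The polynomials $b/Q$ and $Q$ have degree at most $n_0$ and vanish at 0. We may therefore write $b/Q=f_1^{\mathsf T}z(\zeta)$ and $Q=f_2^{\mathsf T}z(\zeta)$ with $f_1,f_2\in\mathbb C^{n_0}$. The second system is given by $A(W_1)$, where

$$W_1=W_0+f_1f_2^{\mathsf T}\otimes E_l.$$

Its transfer function is $\Phi_1$.

*Step 5: comparison of norms and eigenvalues.* Bernstein's inequality gives $\|\Phi_0'\|\le2T^4\rho_0^{-2T^4}=O(T^4)$ on $\mathbb D'$. Combining this with (6.3), (6.4) and (6.6), we find that at near points

$$\Phi_1(\zeta)=\chi(t_0\varpi(\zeta))E_l+O(T^{-3}).\tag{6.8}$$

In particular, $\|\Phi_1(\zeta_0)\|=1+2\delta+O(T^{-3})>e^\delta$. At far points, (6.3), (6.6) and (6.7) give $|b|\le2T\exp(18T^{15}-T^{16}/16)\le1$. Together with (6.8), this shows that $\|\Phi_1\|\le2$ on the unit circle, and proves (3).

By (6.1) and $P_j(0)=1$,

$$\max_{|\zeta|=1}|P_j|\ge\max(1,\varepsilon_j/2-1)\ge\varepsilon_j/4.$$

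Hence (6.3) gives $\varepsilon_j\le4\exp(18T^{15})|P_j(\zeta_0)|$. Applying (6.3) also to $Q^2/P_j$, we find that at far points the polynomial $\varepsilon_jc_{jl}b/P_j$ has modulus at most

$$8T\exp(36T^{15}-T^{16}/16)<1.$$

Since $\tilde P_j=P_j(1-\varepsilon_jc_{jl}b/P_j)$, the polynomials $P_j$ and $\tilde P_j$ have the same far zeros.

By the choice of $\zeta_0$, no $P_j$ has a near zero. For small $j$, (6.5) and (6.8) show that $\tilde P_j$ has none either. For large $j$, a near zero of $\tilde P_j$ has modulus greater than $1-T^{-18}$, and so is not of least modulus, by (6.2). Zeros outside $\mathbb D'$ correspond to eigenvalues of modulus less than $\rho_0$, which are never outermost. Thus each query has the same outermost eigenvalues for the two systems. The first query is large, so (1) follows as well.

*Step 6: comparison of eigenvectors.* For each query, the two perturbed matrices differ by $A(W_1)-A(W_0)$. Let $\lambda=1/\zeta$ be an outermost eigenvalue for query $j$. If $P_j(\zeta)\ne0$, then $\tilde P_j(\zeta)\ne0$ by Step 5. In that case $\lambda=\rho_0$ is simple for both matrices, with right and left eigenvector $e_n$.

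Suppose instead that $P_j(\zeta)=0$. Then $f_1^{\mathsf T}z(\zeta)=f_2^{\mathsf T}z(\zeta)=0$. For either matrix, the first block row of the eigenvalue equation shows that the first block of any right eigenvector has the form $z(\zeta)\otimes w$ with $w\in\mathbb C^p$. Such an eigenvector is annihilated by $A(W_1)-A(W_0)$, so the right eigenspaces agree. Likewise, the second block column shows that the second block of any left eigenvector, written as a row, has the form $z(\zeta)^{\mathsf T}\otimes w^*$ with $w\in\mathbb C^m$. This row annihilates $A(W_1)-A(W_0)$ from the left, so the left eigenspaces agree.

Since the method is deterministic, induction on $j$ shows that it makes the same queries and receives the same answers on both systems. This proves (2). □

## 7. Conclusion

Given valid initial data and exact extreme eigenvalues, adding fences to hybrid expansion–contraction makes it converge to the $H_\infty$ norm, with two-sided bounds and without simplicity assumptions. With stationary expansions the convergence is superlinear, and it is quadratic under (4.3). In discrete time and in the parameter range of Theorem 6.1, the number of tests needed for a certificate is optimal among deterministic eigentriple methods, up to a factor depending on $m$ and $p$.

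Our bounds count eigenvalue problems and not the work needed to solve them, and we have not evaluated the algorithm numerically. It would be useful to know whether perturbations of higher rank reduce the exponent $m+p-1$, and whether the cost of the sampled test in Section 4.3 is optimal among randomized methods.

## References

AHLFORS, L. V. (1973) *Conformal Invariants: Topics in Geometric Function Theory*. New York: McGraw-Hill.

ALIYEV, N., BENNER, P., MENGI, E., SCHWERDTNER, P. & VOIGT, M. (2017) Large-scale computation of $\mathcal L_\infty$-norms by a greedy subspace method. *SIAM J. Matrix Anal. Appl.*, **38**, 1496–1516.

BENNER, P. & MITCHELL, T. (2018) Faster and more accurate computation of the $\mathcal H_\infty$ norm via optimization. *SIAM J. Sci. Comput.*, **40**, A3609–A3635.

BENNER, P. & VOIGT, M. (2014) A structured pseudospectral method for $H_\infty$-norm computation of large-scale descriptor systems. *Math. Control Signals Syst.*, **26**, 303–338.

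BLONDEL, V. (1994) *Simultaneous Stabilization of Linear Systems*. London: Springer.

BLONDEL, V., GEVERS, M., MORTINI, R. & RUPP, R. (1994) Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. *SIAM J. Control Optim.*, **32**, 572–590.

BOYD, S. & BALAKRISHNAN, V. (1990) A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm. *Syst. Control Lett.*, **15**, 1–7.

BRUINSMA, N. A. & STEINBUCH, M. (1990) A fast algorithm to compute the $H_\infty$-norm of a transfer function matrix. *Syst. Control Lett.*, **14**, 287–293.

GLAESER, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, **13**, 203–210.

GUGLIELMI, N., GÜRBÜZBALABAN, M., MITCHELL, T. & OVERTON, M. L. (2017) Approximating the real structured stability radius with Frobenius-norm bounded perturbations. *SIAM J. Matrix Anal. Appl.*, **38**; arXiv:1702.02486.

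GUGLIELMI, N., GÜRBÜZBALABAN, M. & OVERTON, M. L. (2013) Fast approximation of the $H_\infty$ norm via optimization over spectral value sets. *SIAM J. Matrix Anal. Appl.*, **34**, 709–737.

HEMPEL, J. A. (1979) The Poincaré metric on the twice punctured plane and the theorems of Landau and Schottky. *J. London Math. Soc.* (2), **20**, 435–445.

HINRICHSEN, D. & PRITCHARD, A. J. (2005) *Mathematical Systems Theory I*. Berlin: Springer.

JENKINS, J. A. (1981) On explicit bounds in Landau's theorem. II. *Canad. J. Math.*, **33**, 559–562.

KHARGONEKAR, P. P. & TANNENBAUM, A. (1985) Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Automat. Control*, **30**, 1005–1013.

ŁOJASIEWICZ, S. (1963) Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*. Paris: CNRS, pp. 87–89.

MITCHELL, T. & OVERTON, M. L. (2016) Hybrid expansion–contraction: a robust scaleable method for approximating the $H_\infty$ norm. *IMA J. Numer. Anal.*, **36**, 985–1014.

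MITCHELL, T. & VAN DOOREN, P. (2023) Root-max problems, hybrid expansion-contraction, and quadratically convergent optimization of passive systems. *SIAM J. Matrix Anal. Appl.*, **44**; arXiv:2109.00974.

NEMIROVSKY, A. S. & YUDIN, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

NOSCHESE, S. & REICHEL, L. (2017) Approximated structured pseudospectra. *Numer. Linear Algebra Appl.*, **24**; arXiv:1611.04415.

QUADRAT, A., ROUILLIER, F. & YOUNES, G. (2026) Exact decisions and certified values in $L_\infty$-norm computation from state-space representations. arXiv:2611.15258.

REBJOCK, Q. & BOUMAL, N. (2023) Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.

RIEDEL, K. S. (1994) Generalized epsilon-pseudospectra. *SIAM J. Numer. Anal.*, **31**, 1219–1225.

TU, S., BOCZAR, R. & RECHT, B. (2018) Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.

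WALSH, J. L. (1969) *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th edn. Providence, RI: American Mathematical Society.
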